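# The approximability of *k*-service assignment with small messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-SERVICE ASSIGNMENT problem ($k$-SA), a client pays its profit only if a prescribed number, at most $k$, of adjacent servers each carry its demand. An instance is $r$-restricted if every demand is at most an $r$-fraction of every adjacent capacity. For each fixed $r\in(0,1]$ we show that the best approximation ratio attainable in polylogarithmically many CONGEST rounds is $\Theta(k^{1/b})$, where $b=\lfloor 1/r\rfloor$ and the hidden constants depend only on $r$.

The main result is the lower bound, which needs no complexity assumption. There is a constant $c_b>0$ such that, for fixed $k$ and $1\le\alpha\le c_bk^{1/b}$, every randomized $\alpha$-approximation algorithm needs more than $n^{c_b/\alpha}$ rounds for infinitely many network sizes $n$. This holds with unit demands, unit profits and unlimited local computation. In particular, no $n^{o(1)}$-round algorithm for matching in hypergraphs of rank $k$ improves on the ratio $k$ of a maximal matching by more than an absolute constant factor. A reduction that treats all cut edges as one shared channel cannot exclude even the ratio 2 for this problem, and we use nested cuts of different widths instead. The matching upper bound holds in expectation, assumes polynomially bounded integer inputs, and takes $O(k\log^3 n)$ rounds.

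## 1 Introduction

An instance of $k$-SERVICE ASSIGNMENT ($k$-SA) is a bipartite network of clients and servers. A client $c$ wants to place its demand $d(c)$ on each of $\kappa(c)\le k$ neighboring servers, and pays $p(c)$ if this is done. Servers have capacities, and the total payment is to be maximized. The instance is *$r$-restricted* if no demand exceeds $r$ times the capacity of an adjacent server. When demands are 1, capacities are $b$, and every client needs all of its neighbors, the problem is $b$-matching in a hypergraph of rank at most $k$.

Halldórsson, Köhler and Rawitz [17] studied $k$-SA in the CONGEST model, extending work on the case $k=1$ [24]. In $O(k^2\log^3 n)$ rounds they obtained the ratio $(1+\varepsilon)\frac{k+1-r}{1-r}$ for constant $\varepsilon>0$ and $r<1$, and the expected ratio $O(k^2)$ in general. These ratios are at least $k$, however small $r$ is. The only evidence offered that the ratio must grow with $k$ is the NP-hardness of approximating set packing [18].

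NP-hardness does not constrain the CONGEST model, where local computation is free. Locality is no obstacle either: with unbounded messages, packing integer programs can be $(1+\varepsilon)$-approximated in polylogarithmic time [7]. The question is therefore whether small messages alone force the ratio to grow with $k$, and at what rate.

**Our results** We determine the rate for every $r$. Let $b=\lfloor1/r\rfloor$.

1. There is $c_b>0$ such that, for fixed $k$ and $1\le\alpha\le c_bk^{1/b}$, every randomized $\alpha$-approximation algorithm for $r$-restricted $k$-SA needs more than $n^{c_b/\alpha}$ rounds for infinitely many $n$ (Theorem 13). The hard instances are unweighted hypergraph $b$-matching instances.
2. For polynomially bounded integer inputs, with $k$ and $b$ known to the nodes, the expected ratio $O(k^{1/b})$ is attained in $O(k\log^3n)$ rounds (Theorem 3).

Thus the best ratio of a fast algorithm is $\Theta(k)$ for $r>1/2$, it is $\Theta(\sqrt k)$ for $1/3<r\le1/2$, and so on (Corollary 14). Below this threshold the round complexity is polynomial. Our $c_b$ is very small, so the lower bound says nothing about small $k$.

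The main contribution is the first result. CONGEST lower bounds usually divide the nodes among several players, who write all messages crossing the cut on a common blackboard. For hypergraph $b$-matching this method stops at the ratio 2. Using $O(k\log n)$ bits per cut edge, the players can publish every client that touches the cut and solve the problem on these clients optimally. The remaining clients form a separate instance for each player, and these can be solved privately. The better of the two solutions is a 2-approximation.

We instead arrange the players in a tree whose links become polynomially wider towards the leaves. The players hold many alternative systems of linear equations. Section 4 shows that they cannot detect whether one system per player has been given a common solution. To express the alternatives as a packing problem we construct a *selector*, which forces a large solution to draw on few alternatives at a time.

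**Related work** In polynomial time, the best ratio for $k$-set packing is now known to be $(1/4+o(1))k$, unless NP $\subseteq$ BPP [16, 19]. The first linear hardness bound is due to Lee, Svensson and Thiery [23]. Our Lemma 11 extends their affine-plane gadget to capacity $b$, and like them we bound degrees by random sampling. Bansal et al. [4] gave a centralized $O(k^{1/b})$-approximation for $k$-column-sparse packing programs of width $b$. Our algorithm combines their alteration rule with the price method of [13] and step limits in the style of [2].

In the distributed setting, Koufogiannakis and Young [21] gave a polylogarithmic-time $k$-approximation for weighted hypergraph $b$-matching. The locality lower bound for constant-factor matching is $\Omega(\sqrt{\log n/\log\log n})$ [22]. Polynomial CONGEST lower bounds for approximating independent set were proved by Bachrach et al. [3] and, for all ratios below 2, by Efron, Grossman and Khoury [11]. There the network is the conflict graph, and the bounds do not carry over to client-server networks with bounded $k$. We know of no earlier superpolylogarithmic CONGEST lower bound for approximating $k$-SA within a constant factor.

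Planted constraint systems and their Fourier analysis underlie streaming lower bounds such as [9, 12, 20]. The selector is a robust relative of Ruzsa–Szemerédi graphs [26], which Goel, Kapralov and Khanna [14] used to hide large matchings. It is built from Behrend's sphere [5], the two-server retrieval scheme of [8], algebraic tests in the style of [1, 6], and decodable PCPs [10]. The only deep result used without proof is the decodable PCP of Gur, Minzer, Weissenberg and Zheng [15], stated as Theorem 8.

**Paper organization** Section 2 fixes the problem, notation and model, and Sect. 3 gives the algorithm. Section 4 proves the communication bound and Sect. 5 constructs the selector. These two sections are independent of each other, and Sect. 6 combines them.

## 2 Preliminaries

### 2.1 Problem definition

The network is a bipartite graph on clients $C$ and servers $S$, with $n=|C|+|S|$. A *star* consists of a client $c$ and $\kappa(c)\le k$ of its neighbors. A solution selects at most one star per client. It is *feasible* if, for every server $s$, the clients whose stars contain $s$ have total demand at most $cap(s)$. Its profit is the sum of $p(c)$ over the clients with a star, and OPT is the largest feasible profit.

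In an $r$-restricted instance, $d(c)\le r\cdot cap(s)\le cap(s)/b$ on every edge. Deleting unusable edges makes any instance 1-restricted.

### 2.2 Definitions, notation, and assumptions

Among independent events whose probabilities sum to at most $E$,

$$\Pr[\text{at least } u \text{ occur}]\le E^u/u!\le (eE/u)^u \tag{1}$$

for every integer $u\ge1$. Logarithms written $\log$ are binary.

In Sects. 4–6, $R\ge17$ is a fixed prime, $F$ is the field with $R^{16}$ elements, and $\chi$ is a nontrivial additive character of $F$. We put

$$\delta=R^{-3},\qquad \ell=4/\delta^2=4R^6,$$

so that $\ell^2/|F|\le\delta$. Asymptotic notation in those sections treats $R$ and $b$ as constants.

A *variable* has a domain of size at most $|F|^9=R^{144}$, and has $R$ *ports* indexed by $\mathbb F_R$. An *item* is a set of entries (variable, port, value). A family of items is *consistent* if all entries on the same variable carry the same value and no port of any variable is used twice. Every single item will be consistent. A *product assignment* gives the variables independent random values, with arbitrary distributions.

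### 2.3 Execution model

In each round of the CONGEST model [25], $O(\log n)$ bits may cross each edge in each direction. Local computation is unrestricted. At the end, every client knows its star or knows that it has none.

The lower bound allows shared randomness and knowledge of $n$ and of the neighbors' identifiers. It covers two kinds of $\alpha$-approximation algorithm:

- the output is always feasible and has expected profit at least $\mathrm{OPT}/\alpha$;
- with probability at least $2/3$, the output is feasible and has profit at least $\mathrm{OPT}/\alpha$.

## 3 Distributed algorithm

In this section demands, profits and capacities are integers in $[1,U]$, where $\max\{3,n\}\le U\le n^{O(1)}$. The nodes know $U$, $k$ and $b$.

We use a linear program with a column for every star and a row for every node. For a star $j$ of client $c$, put $p_j=p(c)$, $A_{cj}=1$, and $A_{sj}=d(c)/cap(s)$ for each server $s$ of $j$. All other entries are zero. The program maximizes $\sum_jp_jx_j$ subject to $Ax\le1$ and $x\ge0$. Each client keeps the values $x_j$ of its own stars.

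**Lemma 1** *A feasible $x$ of value at least $\mathrm{OPT}/24$ can be computed in $O(k\log^3n)$ rounds.*

*Proof* Assume that a star exists, so $\mathrm{OPT}\ge1$. Let $\mu=4\ln U+2$ and $\xi=1/\lceil4\mu U\rceil$. Row $i$ has load $L_i=(Ax)_i$, of which client $c$ contributes $L_{ic}$. Its price is $y_i=e^{\mu L_i}$. The cost of star $j$ is $\sum_iA_{ij}y_i$.

Start from $x=0$. Put $\tau_t=2^t/(2U)$ and run phases $t=1,2,\dots$, ending with the first one in which $\tau_t\ge U^2$. In phase $t$ a star $j$ is *cheap* if its cost is at most $\tau_tp_j$.

A phase consists of iterations, and prices are updated between iterations. In one iteration, client $c$ has a budget of $(L_{ic}+1/U)/(2\mu)$ for raising $L_{ic}$. It repeatedly adds $\xi$ to some cheap star, for as long as this is possible within all its budgets. Then it reports its new contributions, and the servers return their loads. Multiplied by $cap(s)/\xi$, these are integers of $O(\log n)$ bits.

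*Feasibility.* While $L_i\le1$, the budgets on row $i$ sum to at most $1/\mu$. A row of a cheap star has $y_i\le2U^4\le e^{\mu-1}$, and so $L_i\le1-1/\mu$. Hence loads never exceed 1.

*Time.* Every budget is at least $2\xi$. So in each iteration, every cheap star has a row on which its client uses at least half of the budget. This multiplies $L_{ic}+1/U\in[1/U,2]$ by at least $1+1/(4\mu)$. A star has at most $k+1$ rows and its cost never falls. Therefore $O(k\mu\log U)$ iterations leave no cheap star, and we give each of the $O(\log U)$ phases this length.

*Value.* Let $\Phi_t=\sum_iy_i$ after phase $t$, with $\Phi_0=n$. At that time, also for $t=0$, every star costs more than $\tau_tp_j$. Summing over an optimal solution gives $\Phi_t\ge\tau_t\mathrm{OPT}$.

Let $V_{t+1}$ be the value gained in phase $t+1$. Since $e^w-1\le2w$ on $[0,1]$,

$$\Phi_{t+1}\le\Phi_t+2\mu\tau_{t+1}V_{t+1}\le\Phi_t\,(1+4\mu V_{t+1}/\mathrm{OPT}).$$

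The total value $V$ thus satisfies $U^2\le U\exp(4\mu V/\mathrm{OPT})$, and so $V\ge\mathrm{OPT}/24$. □

To round $x$, let $\lambda=2e(2k)^{1/b}$. Each client independently picks at most one of its stars, star $j$ with probability $x_j/\lambda$, and applies to its servers. Server $s$ *rejects* an applicant $c$ if the applicants of demand at least $d(c)$, including $c$, have total demand above $cap(s)$. Clients that are rejected nowhere keep their stars. The result is feasible, as one sees by considering the smallest accepted demand at each server.

**Lemma 2** *Given the star picked by $c$, each of its servers rejects $c$ with probability at most $1/(2k)$.*

*Proof* Scale the capacity of the server to 1. Demands are then at most $1/b$, and the other applicants have expected total demand at most $1/\lambda$.

Suppose that $d(c)\ge1/(2b)$. A rejection needs at least $b$ other applicants of demand at least $1/(2b)$. Their expected number is at most $2b/\lambda$, so (1) gives the bound $(2e/\lambda)^b=1/(2k)$.

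Suppose that $d(c)<1/(2b)$. For $c'\neq c$, let $w_{c'}=b\,d(c')\le1$ if $c'$ applies, and $w_{c'}=0$ otherwise. A rejection needs $\sum w_{c'}>b-1/2$. The $b$-th elementary symmetric polynomial of the $w_{c'}$ is then at least $\prod_{i=1}^b(i-\frac12)/b!\ge2^{-b}$. By independence its expectation is at most $(b/\lambda)^b/b!\le(e/\lambda)^b$. Markov's inequality again gives $(2e/\lambda)^b$. □

A picked star survives with probability at least $1/2$, which proves the following.

**Theorem 3** *For polynomially bounded integer inputs, with $U$, $k$ and $b$ known, $r$-restricted $k$-SA has an $O(k\log^3n)$-round algorithm whose output is always feasible and has expected profit at least $\mathrm{OPT}/(96e(2k)^{1/b})$.*

## 4 Linear equations on a tree of players

Take the complete ternary tree of height $R$. Its internal vertices are the *players*, and $P$ is their number. Each leaf holds $M$ *unknowns* over $F$, where $M\to\infty$. Let $Z_v$ be the set of unknowns below $v$, and put $N=3^{R-1}M$.

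For each player $v$ we fix a partition $E_v$ of $Z_v$ into triples, each with one unknown below each child of $v$. There are $3N$ unknowns and $RN$ triples. Every unknown lies in exactly one triple at each depth $0,\dots,R-1$.

**Lemma 4** *There are $\gamma=\gamma(R)>0$ and partitions $E_v$ such that, in every nonempty set of at most $\gamma M$ triples, some unknown occurs exactly once.*

*Proof* Generate each $E_v$ by three independent random bijections from an index set to the three child blocks. If $s$ triples violate the claim, their $3s$ entries lie in a set of $\lfloor3s/2\rfloor$ unknowns. Each block has size at least $M$. So some $s$ triples violate the claim with probability at most

$$\Big(\frac{eRN}{s}\Big)^s\Big(\frac{2eN}{s}\Big)^{3s/2}\Big(\frac{3s}{2M}\Big)^{3s}=\Big(\frac{Ks}{M}\Big)^{s/2},$$

where $K$ depends only on $R$. For $\gamma=1/(9K)$, the sum over $1\le s\le\gamma M$ is at most $1/2$. □

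Fix such partitions. Player $v$ has a nonempty set $W_v$ of *options*. For each $a\in W_v$, its input contains a system $A_{v,a}$ with one equation

$$\xi_1z_1+\xi_2z_2+\xi_3z_3=\xi_0,\qquad \xi_1,\xi_2,\xi_3\in F^*,\ \xi_0\in F,$$

for each triple $(z_1,z_2,z_3)$ of $E_v$. We compare two input distributions.

- *Null:* all coefficients are independent and uniform.
- *Planted:* draw $z\in F^{3N}$ and options $a_v\in W_v$ uniformly and independently. Then draw the null distribution conditioned on $z$ solving every $A_{v,a_v}$.

In a *tree protocol*, players exchange messages along tree edges on a fixed schedule, and the root outputs a bit. The number of rounds is unrestricted.

**Lemma 5** *Suppose that in a randomized tree protocol every non-root player $v$ exchanges $o(M|W_v|)$ bits with its parent. Then*

$$\Pr\nolimits_{\rm planted}[\text{output }1]\le\Pr\nolimits_{\rm null}[\text{output }1]+o(1).$$

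*Proof* We may fix the random bits. Let $\Pi_v$ be the transcript between $v$ and its parent. For the root, let $\Pi_v$ be the output bit. Probabilities and expectations refer to the null distribution unless marked otherwise.

Given transcripts occur exactly when each player's input is compatible with the transcripts incident to that player. Hence the joint law of inputs and transcripts factorizes over the tree. In particular, given $\Pi_v$, the inputs and transcripts inside the subtree of $v$ are independent of all those outside.

Fix the options $a_v$ for now and write $A_v^*=A_{v,a_v}$. Let $f_v(z)$ equal $|F|^{|E_v|}$ if $z$ solves $A_v^*$, and 0 otherwise. Then $\mathbb E f_v(z)=1$ for every $z$, and the planted density relative to the null distribution is $\mathbb E_z\prod_vf_v(z)$.

*Fourier expansion.* A single equation contributes to $f_v$ the factor

$$1+\sum_{h\in(F^*)^3}c_h\,\chi(h_1z_1+h_2z_2+h_3z_3).$$

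Here $c_h=\chi(-t\xi_0)$ if $h=t(\xi_1,\xi_2,\xi_3)$ for some $t\in F^*$, and $c_h=0$ otherwise. Averaging over $\xi_0$ shows that the $c_h$ have mean zero and are pairwise orthogonal. Moreover $\mathbb E|c_h|^2=(|F|-1)^{-2}\le1/4$.

A *pattern* $H$ of $v$ assigns an element of $(F^*)^3$ to each of $|H|$ triples of $E_v$. Multiplying out gives

$$f_v(z)=\sum_Hc_{v,H}(A_v^*)\,\chi_H(z).$$

The characters $\chi_H$ are distinct, since the triples of $E_v$ are disjoint. The coefficients are pairwise orthogonal, with $|c_{v,H}|\le1$ and $\mathbb E|c_{v,H}|^2\le4^{-|H|}$.

*Truncation.* Order the players in postorder, so that descendants come first. Call a pattern of $v$ *low* if $|H|\le\gamma_vM$, for a constant $\gamma_v\in(0,\gamma/P]$. There are at most $(e3^R|F|^3/\gamma_v)^{\gamma_vM}$ low patterns, and the logarithm of this bound divided by $M$ tends to 0 with $\gamma_v$. Choosing the constants from the last player to the first, we can therefore ensure the following for every $v$: there are at most $2^{\gamma_vM/3}$ ways to pick one low pattern for each player before $v$.

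Split $f_v=f_v^{\rm lo}+f_v^{\rm hi}$ into its low patterns and the rest. By Lemma 4, a product of low characters, one per player, is nontrivial unless all the patterns are empty. So for every input,

$$\mathbb E_z\prod_vf_v^{\rm lo}(z)=1. \tag{2}$$

For any function $\psi$ of $A_v^*$, Parseval's identity and Bessel's inequality give

$$\mathbb E_z\big|\mathbb E[\psi f_v^{\rm hi}(z)]\big|^2=\sum_{|H|>\gamma_vM}\big|\mathbb E[\psi c_{v,H}]\big|^2\le4^{-\gamma_vM}\max|\psi|^2. \tag{3}$$

*Typical transcripts.* Put $\Delta=M\min_v\gamma_v/(3P)$. Let $\rho_v$ be the conditional probability of the realized $A_v^*$ given $\Pi_v$, divided by its unconditional probability. Let $G_v$ be the indicator of $\rho_v\le2^\Delta$. For every $z$,

$$\mathbb E[G_vf_v(z)\mid\Pi_v]\le2^\Delta. \tag{4}$$

The mean of $\log\rho_v$ is the mutual information $I(A_v^*;\Pi_v)$, and its negative part has mean at most 1. Hence

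$$\Pr[G_v=0]\le(I(A_v^*;\Pi_v)+1)/\Delta. \tag{5}$$

*Replacing one player at a time.* Let $G$ be the indicator that the output is 0 and all $G_u$ equal 1. We claim that for every player $v$,

$$\Big|\mathbb E\,\mathbb E_z\Big[G\cdot\prod_{u<v}f_u^{\rm lo}(z)\cdot f_v^{\rm hi}(z)\cdot\prod_{u>v}f_u(z)\Big]\Big|\le2^{-\gamma_vM/3}. \tag{6}$$

Expand the first product into at most $2^{\gamma_vM/3}$ terms and fix one of them. It is a character of $z$ times $\prod_{u<v}c_{u,H_u}$.

Condition on $z$, on $\Pi_v$, on the inputs of the proper ancestors of $v$, and on all transcripts incident to these ancestors. This fixes the output bit and the factors belonging to the ancestors. What remains consists of the subtree of $v$ and the other subtrees hanging from the ancestors. These subtrees are conditionally independent, and the law of each depends only on the transcript at its top.

In a subtree other than that of $v$, each player $u$ contributes $G_uf_u(z)$ or a factor of modulus at most 1. Apply (4) from the bottom up, using the factorization. The conditional expectation for this subtree has modulus at most $2^{\Delta q}$, where $q$ is its number of players.

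All proper descendants of $v$ precede $v$. So the subtree of $v$ contributes $\Psi(z)=\mathbb E[\psi f_v^{\rm hi}(z)]$, where the expectation is over a uniform $A_v^*$ and

$$\psi(A_v^*)=\rho_vG_v\cdot\mathbb E\Big[\prod_{u\text{ strictly below }v}G_uc_{u,H_u}\ \Big|\ \Pi_v,A_v^*\Big].$$

The function $\psi$ does not depend on $z$, and $|\psi|\le2^\Delta$. By (3), $\mathbb E_z|\Psi(z)|\le2^{\Delta-\gamma_vM}$. Also, $\Psi$ depends only on the unknowns in $Z_v$.

It remains to handle the ancestors. For any fixed inputs of theirs,

$$\mathbb E_z\Big[|\Psi(z)|\prod_{u\text{ strictly above }v}f_u(z)\Big]=\mathbb E_z|\Psi(z)|.$$

To see this, let $u$ be the highest ancestor still in the product, and let $u'$ be its child towards $v$. All other factors depend only on $Z_{u'}$. The equations of $u$ are on disjoint triples, and each has two unknowns outside $Z_{u'}$. Averaging over these unknowns turns $f_u$ into 1. Now repeat with $u'$.

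Each term therefore has modulus at most $2^{P\Delta-\gamma_vM}\le2^{-2\gamma_vM/3}$, which proves (6).

*Conclusion.* Telescoping (6) over the players and using (2),

$$\Pr\nolimits_{\rm planted}[\text{output }0\mid(a_v)_v]\ \ge\ \mathbb E\,\mathbb E_z\Big[G\prod_vf_v(z)\Big]\ \ge\ \mathbb E[G]-2^{-\Omega(M)}.$$

Finally, average over the options. The systems of a player are independent, so $\sum_{a}I(A_{v,a};\Pi_v)$ is at most the length of $\Pi_v$. Thus $I(A_v^*;\Pi_v)$ is $o(M)$ on average. By (5), the average of $\mathbb E[G]$ is at least $\Pr[\text{output }0]-o(1)$. □

## 5 The selector

If each triple could choose its option separately, many options would make the equations easy to satisfy. In this section we construct items that prevent this. The growing parameter is an integer $m$.

### 5.1 Isolating an option with four probes

**Lemma 6** *There are sets $W$ and $X$ with $|W|\ge m^{m-3}$ and $|X|=(2m)^{3m}$, functions $g_x:W\to\{0,1\}^3$ for $x\in X$, and permutations $\pi_{a,1},\dots,\pi_{a,4}$ of $X$ for $a\in W$, with the following property. If $a,a'\in W$ and $x\in X$ satisfy*

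$$g_{\pi_{a,i}(x)}(a')=g_{\pi_{a,i}(x)}(a)\qquad\text{for }i=1,\dots,4,$$

*then $a'=a$. Elements of $W$ have $O(m\log m)$ bits. Membership in $W$ and each $g_x$ have circuits of size $m^{O(1)}$.*

*Proof* Let $W$ be a largest subset of $\{0,\dots,m-1\}^m$ whose vectors all have the same Euclidean norm. There are at most $m^3$ norms.

An element $x\in X$ consists of $y\in\mathbb Z_{m^3}^m$ and three strings of $m$ bits. Write $\langle y,a\rangle\bmod m^3$ as three digits in base $m$. Each digit points to a position in the corresponding string, and $g_x(a)$ consists of the three bits found there.

Let $\mathrm{flip}_a$ invert those three bits, and let $\mathrm{shift}_a$ replace $y$ by $y+a$. The four permutations are the identity, $\mathrm{flip}_a$, $\mathrm{shift}_a$, and $\mathrm{flip}_a\circ\mathrm{shift}_a$.

By the first two equalities, $\mathrm{flip}_a$ changes all three bits seen by $a'$. So $a'$ points to the same positions as $a$, and $\langle y,a'\rangle\equiv\langle y,a\rangle\pmod{m^3}$. The last two equalities give the same congruence for $y+a$. Subtracting, $\langle a,a'\rangle\equiv\langle a,a\rangle$. Both numbers lie in $[0,m^3)$, so they are equal. As the norms agree, $a'=a$. □

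### 5.2 Reading a symbol from a large alphabet

The next lemma makes the domains of our variables independent of the alphabet of the PCP used later.

**Lemma 7** *For every finite set $\Sigma$ there are a finite set of variables, an encoding of each $s\in\Sigma$ as an assignment to them, and a randomized reader. Given $\varphi_1,\dots,\varphi_4:\Sigma\to F$, the reader nonadaptively reads four distinct variables, and rejects or outputs an element of $F^4$. Moreover:*

*(a) On the encoding of $s$ it always outputs $(\varphi_1(s),\dots,\varphi_4(s))$.*

*(b) Every product assignment has a nonempty list of at most $\ell$ elements of $\Sigma$ such that, for all $\varphi_1,\dots,\varphi_4$, with probability at least $1-2\delta$ the reader rejects or outputs $(\varphi_1(s),\dots,\varphi_4(s))$ for a listed $s$.*

*Proof* For each $\varphi\in F^\Sigma$ there are three variables $f_1(\varphi),f_2(\varphi),f_3(\varphi)$ with domain $F$. For each 9-tuple of functions there is a variable with domain $F^9$. The encoding of $s$ evaluates all functions at $s$.

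The reader draws $\varphi_0,\varphi_5,\varphi_6,\rho'\in F^\Sigma$, $\lambda_1,\dots,\lambda_8\in F$ and $\mu,\nu\in F^*$ uniformly. It sets $\varphi_7=\varphi_5\varphi_6$, $\varphi_8=1$ and $\rho=\varphi_0+\sum_{i\ge1}\lambda_i\varphi_i$. Let $(y_0,\dots,y_8)$ be the value of the variable for $(\varphi_0,\dots,\varphi_8)$. The reader checks

$$y_7=y_5y_6,\qquad y_8=1,\qquad f_1(\rho)=y_0+\sum_{i\ge1}\lambda_iy_i,$$

$$\mu f_1(\rho)+\nu f_2(\rho')+f_3(-\mu\rho-\nu\rho')=0. \tag{7}$$

If all checks pass, it outputs $(y_1,\dots,y_4)$. Part (a) is immediate.

For (b), note that $\rho$ is uniform. For a linear functional $\Lambda:F^\Sigma\to F$ and $t\in F^*$, let

$$q_{i,t}(\Lambda)=\mathbb E\,\chi\big(t(f_i(\rho)-\Lambda(\rho))\big),$$

and let $q_i(\Lambda)$ be its average over $t$. By Parseval's identity and convexity, $\sum_\Lambda|q_i(\Lambda)|^2\le1$.

The average of $\chi(tw)$ over $t\in F^*$ is 1 for $w=0$ and $-1/(|F|-1)$ otherwise. Call $\Lambda$ *popular* if $\Pr[f_1(\rho)=\Lambda(\rho)]\ge\delta$. A popular $\Lambda$ has $q_1(\Lambda)\ge\delta/2$, so there are at most $\ell$ of them.

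Let $B$ be the event that $f_1(\rho)\ne\Lambda(\rho)$ for every popular $\Lambda$. Define $q'$ like $q_1$, with the indicator of $B$ inside the expectation. Then $|q'(\Lambda)|\le\delta$ for all $\Lambda$.

Write the indicator of (7) as $|F|^{-1}\sum_{t\in F}\chi(tw)$, where $w$ is its left side, and expand the factor of $f_3$ in Fourier series. For uniform $t\in F^*$, the elements $t\mu,t\nu,t$ are independent and uniform in $F^*$. Hence

$$\Pr[B\text{ and (7)}]\le\frac1{|F|}+\Big|\sum_\Lambda q'(\Lambda)q_2(\Lambda)q_3(\Lambda)\Big|\le\frac1{|F|}+\delta .$$

Now fix a popular $\Lambda$. If $y\ne(\Lambda(\varphi_i))_{i}$, then $\Lambda(\rho)=y_0+\sum\lambda_iy_i$ with probability at most $1/|F|$ over the $\lambda_i$.

Suppose that $\Lambda$ is not evaluation at an element of $\Sigma$. Then $\Lambda(1)\ne1$, or the bilinear form $\Lambda(\varphi\varphi')-\Lambda(\varphi)\Lambda(\varphi')$ is nonzero. So $(\Lambda(\varphi_i))_i$ passes the first two checks with probability at most $2/|F|$.

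List the elements whose evaluations are popular, or an arbitrary element if there are none. The total error is at most $\delta+(3\ell+1)/|F|\le2\delta$. □

### 5.3 Certified probes

We use Theorem 1.6 of [15] in the following form, with the constraint and the decoder merged into one map. It matters that $L$ does not depend on $\Sigma_0$.

**Theorem 8** ([15]) *For every $\varepsilon>0$ there is $L$ such that for every finite alphabet $\Sigma_0$ there is a finite alphabet $\Sigma$ with the following property. Let $\mathcal L\subseteq\Sigma_0^J$ be accepted by a circuit of size $s$. Then there is a graph with $s^{1+o(1)}$ vertices and edges, and for each $j\in[J]$ a distribution $\mathcal P_j$ on its edges and maps $D_{j,e}:\Sigma^2\to\Sigma_0\cup\{\bot\}$, such that for uniform $j$ and $e\sim\mathcal P_j$:*

*(a) For every $w\in\mathcal L$, some labeling $A$ of the vertices by $\Sigma$ gives $D_{j,e}(A(e))=w_j$ with probability 1.*

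*(b) For every labeling $A$ there are at most $L$ words of $\mathcal L$ such that, with probability at least $1-\varepsilon$, $D_{j,e}(A(e))$ is $\bot$ or the $j$-th symbol of one of them.*

Let $L$ correspond to $\varepsilon=\delta/\ell^3$. Put $\tau=\delta/(\ell^3L)$ and $K=\lceil2\ell/\tau\rceil$.

By the Gilbert–Varshamov bound there are linear codes of constant rate and relative distance at least $1-K^{-3}$ over a finite field $\Gamma$ depending only on $R$. Encode $a\in W$ by such a code, in systematic form, as $(h_1(a),\dots,h_J(a))$ with $J=O(m\log m)$.

A *context* is a pair $\omega=(j,\theta)$ with $j\in[J]$ and $\theta:\Gamma\to F$ an arbitrary function. There are $O(J)$ contexts. Define

$$\mathrm{ans}_{\omega,x}(a)=\big(\theta(h_j(a)),\,g_x(a)\big).$$

**Lemma 9** *There are a set $Y$ of at most $|X|m^{O(1)}$ variables and, for each context $\omega$ and $x\in X$, a distribution over tests. Each test reads 16 distinct variables, and rejects or gives an output. Moreover:*

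*(a) For every $a\in W$ there is an assignment $\sigma_a$ under which, for all $\omega$ and $x$, every test for $(\omega,x)$ outputs $\mathrm{ans}_{\omega,x}(a)$.*

*(b) For every product assignment there are sets $T_1,\dots,T_J\subseteq W$ of size at most $\ell$, with $h_j$ injective on $T_j$, such that the following holds for each $x$. With probability at least $1-R^{-2}$ over a uniform $\omega=(j,\theta)$, the test and the assignment, the test rejects or outputs $\mathrm{ans}_{\omega,x}(a)$ for some $a\in T_j$.*

*Proof* For each $x$, apply Theorem 8 to the language of words $\big((h_j(a),g_x(a))\big)_{j\in[J]}$ with $a\in W$. It has a circuit of size $m^{O(1)}$, which reads $a$ from the systematic positions, checks that $a\in W$, and recomputes the word.

We create a *cell* with alphabet $\Sigma$ for each vertex of each of these graphs, and a cell with alphabet $\Sigma^2$ for each edge. For each $j\in[J]$ there is also a cell with alphabet $\Gamma$, shared by all $x$. Each cell is encoded by Lemma 7 in its own variables, and these form $Y$.

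A test for $((j,\theta),x)$ draws an edge $e=(u,u')\sim\mathcal P_j$ in the graph of $x$, and uniform functions $\theta_1,\theta_2:\Sigma\to F$. It then runs four readers, padding with zero functions where needed.

- From cell $e$, with content $(s,s')$, it requests $\theta_1(s)$, $\theta_2(s')$, $\theta(h)$ and $g$, where $(h,g)=D_{j,e}(s,s')$. If the decoder gives $\bot$, the last two values are 0 and $\bot$. Here $\{0,1\}^3\cup\{\bot\}$ is embedded in $F$.
- From cells $u$, $u'$ and $j$ it requests $\theta_1$, $\theta_2$ and $\theta$ of their contents, respectively.

The test rejects if a reader rejects, if $g=\bot$, or if one of the three pairs of corresponding values differs. Otherwise it outputs the last two values from cell $e$. For (a), put $h_j(a)$ in cell $j$ and fill the other cells using Theorem 8(a).

For (b), Lemma 7 gives every cell a list. Let $T$ be the set of $a\in W$ such that $h_j(a)$ is listed at cell $j$ for at least a $\tau$-fraction of the $j$.

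We claim that $|T|<K$. Otherwise take $K$ members of $T$. The map $h_j$ is injective on them for all but a $1/K$-fraction of the $j$. So on average over $j$, at most $\ell+1$ of them have $h_j(a)$ listed. But this average is at least $K\tau\ge2\ell$, a contradiction.

If $h_j$ is injective on $T$, let $T_j$ consist of those $a\in T$ whose symbol $h_j(a)$ is listed at $j$. Otherwise let $T_j=\emptyset$. The latter happens for at most a fraction $1/K\le\delta$ of the $j$.

Fix $x$. Except with probability $8\delta$, each of the four readers rejects or answers according to a listed content. Except with probability $3\ell^2/|F|\le3\delta$, the three comparisons do not identify different symbols coming from listed contents. Outside these events, an output has the form $(\theta(h),g)$, where $(h,g)=D_{j,e}(s,s')$ and $s,s',h$ are listed at $u,u',j$ respectively.

Draw $\ell^3$ labelings of the graph of $x$ by independent uniform choices from the lists. For a given edge, some listed pair $(s,s')$ occurs in none of them with probability at most $\ell^2\exp(-\ell)\le\delta$. So we can fix labelings that cover all listed pairs of $e$, except with probability $\delta$ over $(j,e)$.

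Theorem 8(b), applied to these labelings, yields a set $T^x$ of at most $\ell^3L$ options. Except with further probability $\ell^3\varepsilon=\delta$, we have $(h,g)=(h_j(a),g_x(a))$ for some $a\in T^x$. Finally, some $a\in T^x\setminus T$ has $h_j(a)$ listed at $j$ with probability at most $\ell^3L\tau=\delta$.

Outside all these events $a\in T_j$. Their total probability is at most $15\delta\le R^{-2}$. □

### 5.4 From tests to items

**Lemma 10** (Selector) *For all large $m$ there are $M$ slots, with $|W|\le M\le|W|^4$, and a set of available pairs $(e,a)$ of a slot and an option. Each available pair has an item $I(e,a)$ with 64 entries. The items use $O(M)$ variables in total, and:*

*(a) For each $a\in W$, at least $M/2$ pairs $(e,a)$ are available, and their items are consistent.*

*(b) There is a family of $2^{o(M)}$ menus, each a set of at most $\ell M$ pairs, with the following property. Every set of available pairs whose items are consistent has all but $2^{24}M/R$ of its members in a single menu.*

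*Proof* A slot is a tuple $(\omega,x,t)$ of a context, an element of $X$ and an index $t$. The range of $t$ has size $m^{O(1)}$ and is large enough that $M\ge R|Y|$. The bounds on $M$ follow from Lemma 6.

A *probe* is a pair of an index $i\in[4]$ and a slot. Each of the $4M$ probes independently draws a test for its $(\omega,x)$.

Let $w_y$ be the expected number of probes that read $y\in Y$, so $\sum_yw_y=64M$. Replace $y$ by $\lfloor256w_y/R\rfloor+1$ copies, and direct each read to an independent uniform copy. The copies are the variables of the selector. There are at most $2^{15}M/R$ of them, and each is read at most $R/256$ times in expectation.

Delete a probe if one of its 16 copies is read by at least $R$ other probes. By Markov's inequality this happens with probability at most $1/16$. So with probability at least $1/2$, at most $M/2$ probes are deleted. Each copy is read by at most $R$ remaining probes, and we give them distinct ports.

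A fixed assignment $\sigma$ to the copies induces a product assignment to $Y$, in which each variable takes the value of a uniform copy. Let $T_1,\dots,T_J$ be the sets that Lemma 9(b) gives for it. Call a probe *deviant* if under $\sigma$ it has an output that differs from $\mathrm{ans}_{\omega,x}(a)$ for every $a\in T_j$.

These events are independent, and their probabilities sum to at most $4M/R^2$. By (1), at least $u=\lceil2^{23}M/R\rceil$ probes are deviant with probability at most $R^{-u}$. There are at most $R^{144\cdot2^{15}M/R}$ assignments, and $144\cdot2^{15}<2^{23}$. We can therefore fix the random choices so that at most $M/2$ probes are deleted and every $\sigma$ has at most $2^{23}M/R$ deviant probes.

The pair $((\omega,x,t),a)$ uses the four probes $(i,(\omega,\pi_{a,i}(x),t))$ for $i\in[4]$. It is available if none of them was deleted. Its item has an entry for each read of these probes, with the port of that read and the value given by $\sigma_a$. For fixed $a$, each probe is used by exactly one slot. This proves (a).

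For (b), extend the values of a consistent family to an assignment $\sigma$. No probe is used twice, since that would repeat a port. Discard the pairs that use a deviant probe. Also discard the pairs whose context $(j,\theta)$ has $\theta\circ h_j$ not injective on $T_j$. Such contexts form at most a fraction $\ell^2/|F|\le\delta$ of all contexts. So at most $2^{24}M/R$ pairs are discarded in total.

Consider a remaining pair $((\omega,x,t),a)$ and put $x_i=\pi_{a,i}(x)$. Under $\sigma$, its $i$-th probe outputs $\mathrm{ans}_{\omega,x_i}(a)$. As the probe is not deviant, this equals $\mathrm{ans}_{\omega,x_i}(a_i)$ for some $a_i\in T_j$.

The first components of the four outputs agree, so all $a_i$ are the same option $a'$. The second components and Lemma 6 then give $a=a'\in T_j$.

Hence the remaining pairs lie in the menu of all pairs $(((j,\theta),x,t),a)$ with $a\in T_j$. The number of such menus is at most $(|W|+1)^{\ell J}=2^{o(M)}$. □

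## 6 Lower bound

### 6.1 From items to clients

Consider a family of items with 67 entries each, and view every value as 144 digits in $\mathbb F_R$. For each variable and each digit position, create a separate set of servers indexed by $\mathbb F_R^{b+1}$, all of capacity $b$.

Each item becomes a client with unit demand and unit profit that needs all of its neighbors. For an entry with port $t$, and a position where its value has digit $w$, the client is adjacent to the hyperplane

$$\{y\in\mathbb F_R^{b+1}: y_0+wy_1+\dots+w^by_b=t\}$$

of the corresponding set of servers. Thus $\kappa(c)=67\cdot144\,R^b=9648R^b$.

**Lemma 11** *Every consistent family is feasible. Every feasible family of $s$ clients contains a consistent family of size at least $s/(67b^{9649})$.*

*Proof* Hyperplanes with the same digit and different ports are disjoint, which gives the first claim.

By the Vandermonde determinant, any $b+1$ hyperplanes with distinct digits have a common point. So a feasible family uses at most $b$ different digits at each position of each variable. Choose one of them at random, independently for each variable and position. Keep the clients that agree with all choices.

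Each client is kept with probability at least $b^{-9648}$, and the kept clients agree on all values. At most $b$ of them use any one port of a variable, because they share a server. Each therefore conflicts with fewer than $67b$ others, and a greedy choice proves the second claim. □

### 6.2 The hard instances

Take $W$ and $M$ from Lemma 10, and use this $M$ in the tree of Sect. 4. Put $Q=\lfloor|W|^{1/R}\rfloor$. A player $v$ at depth $i$ receives a set $W_v\subseteq W$ of $Q^i$ options.

Split each $E_v$ into groups of $M$ triples. Each group receives its own copy of the selector, with new variables, and its triples are identified with the slots. There are $RN/M$ copies. The unknowns of Sect. 4 also serve as variables.

Given the players' inputs, player $v$ creates an item for every choice of

- a triple $e\in E_v$ and an option $a\in W_v$ such that $(e,a)$ is available, and
- one of the $|F|^2$ solutions of the equation of $A_{v,a}$ on $e$.

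The item consists of $I(e,a)$ and three further entries. These give the unknowns of $e$ their values in the chosen solution, on the port equal to the depth of $v$.

Section 6.1 turns the items into a network. It has $O(M)$ servers, and a player at depth $i$ has $O(MQ^i)$ clients. The number $n$ of nodes does not depend on the inputs, and $n=O(|W|^5)$. Let

$$K_b=67\,b^{9649}\,(2^{24}+7),$$

which does not depend on $R$.

**Lemma 12** *Every planted input gives $\mathrm{OPT}\ge RN/2$. A null input gives $\mathrm{OPT}\le K_bN$ with probability $1-o(1)$.*

*Proof* For a planted input, take for every player $v$ all available pairs $(e,a_v)$ with $e\in E_v$, each with the solution given by $z$. Every unknown lies in one triple per depth. So by Lemma 10(a) these items are consistent, and there are at least $RN/2$ of them.

For a null input, consider a consistent family. It uses each triple at most once, since otherwise a port would repeat. Its values on the unknowns extend to some $z\in F^{3N}$.

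Apply Lemma 10(b) to each copy of the selector. All but $2^{24}N$ of the items have their pair $(e,a)$ in a union of menus, one per copy. This union contains at most $\ell RN=4R^7N$ pairs.

Fix the menus and $z$. The equations of these pairs are satisfied by $z$ independently, each with probability $R^{-16}$. By (1), at least $7N$ of them are satisfied with probability at most $(4eR^{-9}/7)^{7N}\le R^{-56N}$. There are $R^{48N}$ choices of $z$ and $2^{o(N)}$ choices of menus.

So with probability $1-o(1)$, every consistent family has at most $(2^{24}+7)N$ items. Lemma 11 completes the proof. □

### 6.3 Simulation

**Theorem 13** *For every integer $b\ge1$ there is $c_b>0$ such that the following holds for all fixed $k$ and $1\le\alpha\le c_bk^{1/b}$. Every randomized CONGEST $\alpha$-approximation algorithm for $k$-SA needs more than $n^{c_b/\alpha}$ rounds for infinitely many $n$. This is so even if all demands and profits are 1, all capacities are $b$, and every client needs all of its neighbors.*

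*Proof* Let $c_b=1/(16\cdot10^4K_b)$, and choose a prime $R$ with $8K_b\alpha\le R\le16K_b\alpha$. Then $9648R^b\le k$, so the networks of Sect. 6.2 are $k$-SA instances.

Suppose that an algorithm finishes within $t\le n^{c_b/\alpha}$ rounds for all large $n$. Since $c_b/\alpha\le1/(6R)$ and $Q=\Omega(n^{1/(5R)})$, we have $(t+1)\log n=o(Q)$.

We simulate the algorithm by a tree protocol. Each player simulates its own clients and the servers of its own selector copies. The servers of an unknown are simulated by the player at depth $R-1$ above that unknown. A network edge between two players thus joins a client of one player to a server of a descendant. Its messages are forwarded along the tree path, which does not depend on the inputs. Before the first round, the owner of the client sends the identifiers of both endpoints along this path. Then every player knows the initial states of its nodes. All messages are padded to a fixed length.

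Let $v$ have depth $i\ge1$. A network edge is routed over the link above $v$ only if its client belongs to a proper ancestor of $v$. There are $O(MQ^{i-1})$ such edges. So this link carries

$$O\big((t+1)MQ^{i-1}\log n\big)=o(MQ^i)=o(M|W_v|)$$

bits. At the end, the number of satisfied clients is summed up the tree, with $O(\log n)$ further bits per link. The root outputs 1 if the sum exceeds $K_bN$.

On a planted input, $\mathrm{OPT}\ge4\alpha K_bN$ by Lemma 12. Suppose first that the algorithm is always feasible and has expected ratio $\alpha$. Then its profit is at least $\mathrm{OPT}/(2\alpha)>K_bN$ with probability at least $1/(2\alpha)$. On a null input the root outputs 1 with probability $o(1)$.

If instead the algorithm succeeds with probability $2/3$, the two probabilities are at least $2/3$ and at most $1/3+o(1)$. Both cases contradict Lemma 5. □

The same bound holds for connected networks of diameter at most 4, if we allow one extra client with $\kappa=1$ that is adjacent to every server. The root simulates this client. It adds only $O(M)$ edges to each link and changes OPT by at most 1, so the threshold $K_bN+1$ works in the proof.

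**Corollary 14** *Fix $r\in(0,1]$, and consider $r$-restricted $k$-SA with polynomially bounded integer inputs. For each fixed $k$, take the infimum of the expected approximation ratios attainable in polylogarithmically many CONGEST rounds. This infimum is $\Theta(k^{1/\lfloor1/r\rfloor})$, with constants depending only on $r$. The same holds with $n^{o(1)}$ rounds.*

*Proof* The upper bound is Theorem 3. For the lower bound, note that $b\le1/r<b+1$. Choose positive integers $d_0$ and $u_0$ with $1/r\le u_0/d_0<b+1$. In the instances of Theorem 13, set all demands to $d_0$ and all capacities to $u_0$. The instances become $r$-restricted and their feasible solutions do not change. Hence the infimum is at least $\max\{1,c_bk^{1/b}\}$. □
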